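# Public Queries Raise the Clipping Floor: Private Convex Learning with Gradient Variation Bounded Only at the Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Zhang and Ling (2025) showed that algorithms seeing only per-sample gradients clipped at $C\ge16\sigma$ have a learning error floor of $\Theta(\sigma^2/C)$, where $\sigma^2$ bounds the gradient variation on the whole space. This paper determines what remains of that result when the variation is bounded only at a minimizer of norm at most $R$. Let the losses be convex and $L$-smooth, let $\sigma\le C\le LR/2$, put $\Lambda=LR/C$, and suppose that there are sufficiently many samples. The floor is then $\Theta(\Lambda\sigma^2/C)$, and it is attained by a locally private algorithm whose clients evaluate gradients at secret points. Secrecy is necessary. Consider any $(\epsilon,\delta)$-private algorithm on $n$ samples that evaluates gradients only at $Q$ public points. If $\delta\le 1/(8n)$ and the dimension is at least $\Lambda^2(\epsilon+\log(16nQ))$, its error is $\Omega(\min\{\Lambda^2\sigma^2/(C\log Q),\,\Lambda\sigma/\sqrt{\log Q}\})$. This is tight up to the logarithms. For non-convex losses and $\Lambda$ above a constant, error $\Omega(LR)$ is unavoidable even when $\sigma=0$, unless the number of queries is exponential in the dimension.

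## 1 INTRODUCTION

Consider a server and $M$ clients, each holding $N$ samples, that solve

$$\min_{x\in\mathbb R^d}F(x):=\frac1{MN}\sum_{i=1}^M\sum_{j=1}^N f_{ij}(x).\tag{1}$$

The learning error of an output $x$ is $\mathbb E\|\nabla F(x)\|$. When the server is untrusted, the clients usually obtain local differential privacy (LDP) by clipping every per-sample gradient at a threshold $C$ and adding noise proportional to $C$ (Abadi et al., 2016). More data reduces the effect of the noise, but not the bias of clipping (Chen et al., 2020). We call the error that remains the *floor*.

The floor is well understood under uniformly bounded variation, that is, when

$$\frac1{MN}\sum_{i,j}\|\nabla f_{ij}(x)-\nabla F(x)\|^2\le\sigma^2\quad\text{for all }x\in\mathbb R^d.\tag{2}$$

Koloskova et al. (2023) show that clipped SGD has a floor of order $\min\{\sigma,\sigma^2/C\}$, and Li et al. (2024) treat the distributed case. Huang et al. (2025) extend the lower bound to the class $\mathcal A_C$ of all algorithms that see only clipped gradients. They also show that their method PriSMA, run without noise, attains it for $C\ge16\sigma$. Under (2), therefore, evaluating clipped gradients at the server's iterates is optimal up to a constant.

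Condition (2) is restrictive. It fails for least squares as soon as two samples have different Hessians. For smooth convex losses, unclipped SGD needs a variation bound only at a minimizer (Gower et al., 2019). We ask whether the results of Huang et al. (2025) can be improved in the same way.

Several works analyze particular clipped methods without (2). Song et al. (2021) show that clipping amounts to Huberizing the loss for convex generalized linear models, and that this description can fail for other losses. Lobanov and Koloskova (2026) show that the bias can be avoided in overparameterized models. Nekrasova et al. (2026) give upper and lower bounds for clipped SGD at a fixed threshold under affine heavy-tailed noise. Closest to our computational model, Menart and Nikolov (2025) show that receiving gradients through a private oracle increases the running time on non-smooth Lipschitz losses. To our knowledge, none of these works determines the floor of the whole class $\mathcal A_C$ when the variation is bounded only at a minimizer, or shows that privacy can raise a clipping floor.

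**Contributions.** Let $\Lambda=LR/C\ge2$ and $\sigma\le C$, and bound the variation only at a minimizer of norm at most $R$.

**C1)** For smooth convex losses and sufficiently many samples, the floor of $\mathcal A_C$ is $\Theta(\Lambda\sigma^2/C)$. We attain it under LDP, with polynomially many queries, by **Pri**vate descent with **S**ecret **E**valuations (PriSE).

**C2)** Our main result concerns LDP algorithms in $\mathcal A_C$ that query only $Q$ public points, as PriSMA does. With sufficiently many samples, $\delta\le1/(8MN)$ and dimension $\tilde\Omega(\Lambda^2(1+\epsilon))$, their floor on smooth convex losses is $\min\{\Lambda^2\sigma^2/C,\Lambda\sigma\}$, up to a factor $\mathcal O(\log Q)$. Matching PriSE can require $Q=e^{\Omega(\Lambda)}$.

**C3)** For non-convex losses and $\Lambda$ above a constant, every algorithm in $\mathcal A_C$ with $e^{o(d)}$ queries has error $\Omega(LR)$, even if $\sigma=0$.

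**Notations.** We write $n=MN$ and $\mathrm{clip}_C(g)=g/\max\{1,\|g\|/C\}$. The projection onto a closed convex set $K$ is $\Pi_K$. Norms are Euclidean and logarithms are natural. The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithms.

## 2 PRELIMINARIES ON LDP

The *transcript* of a distributed algorithm consists of all messages, the server's random choices and the output.

**Definition 1** ($(\epsilon,\delta)$-LDP). *An algorithm is $(\epsilon,\delta)$-LDP if its transcripts $Z,Z'$ on any two datasets differing in one sample satisfy $\Pr[Z\in E]\le e^\epsilon\Pr[Z'\in E]+\delta$ for every event $E$.*

An algorithm belongs to $\mathcal A_C$ if it accesses the data only through calls to the oracle $(i,j,x)\mapsto\mathrm{clip}_C(\nabla f_{ij}(x))$.

**Definition 2** (Public points). *An algorithm in $\mathcal A_C$ has $Q$ public points if all its calls are made at points from a list of length at most $Q$ that is determined by the transcript.*

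The points may be chosen adaptively and may have any norm. Batch sizes, memory, computation and message contents are unrestricted. Clipped DP-SGD and PriSMA with $T$ iterations have $T$ public points.

We use the following facts on Rényi differential privacy (RDP).

**Fact 1** (Mironov, 2017). *For $\alpha>1$, adding $\mathcal N(0,\varsigma^2\mathbb I_d)$ to a query of $\ell_2$-sensitivity $S$ is $(\alpha,\alpha S^2/(2\varsigma^2))$-RDP. The second parameter adds under adaptive composition. An $(\alpha,r)$-RDP mechanism is $(r+\frac{\log(1/\delta)}{\alpha-1},\delta)$-differentially private.*

## 3 ALGORITHM DEVELOPMENT

A client that finds $\nabla f(x)$ clipped does not know its magnitude. In PriSE, the client looks for a point $y$ whose gradient is unclipped and is roughly aligned with $x-y$. It then uses $\nabla f(y)$ in place of $\nabla f(x)$.

**Procedure** $\mathrm{Search}(f,x)$

1. If $\|\mathrm{clip}_C(\nabla f(x))\|<C$, return this vector. Otherwise set $y=x$.
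2. Repeat at most $\lceil600\Lambda^2\rceil$ times:
   - Set $h=\mathrm{clip}_C(\nabla f(y))$ and $r=\mathrm{clip}_{3C/8}(L(y-x))$.
   - If $\|h+r\|\le C/8$, return $h$. Otherwise set $y\leftarrow y-(h+r)/(2L)$.
3. Return $0$.

The target of the search is the gradient of a Lipschitz envelope of $f$. Such envelopes are classical (Hiriart-Urruty, 1980) and have been used in private optimization (Bassily et al., 2014). The point here is that clipped gradients suffice to compute a coarse approximation, and that the coarse approximation is enough.

**Algorithm 1** (PriSE). Given $\kappa\in(0,1]$, set

$$T_1=\lceil\kappa^{-2}\rceil,\qquad T_2=\lceil\kappa^{-2/3}\rceil,\qquad \varsigma_k^2=\frac{24C^2T_k\log(1/\delta)}{N^2\epsilon^2}\quad(k=1,2).$$

*Stage 1.* Set $x^0=0$. For $t=0,\dots,T_1-1$:

- Client $i$ sends $\frac1N\sum_j\mathrm{Search}(f_{ij},x^t)+\mathcal N(0,\varsigma_1^2\mathbb I_d)$.
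- The server averages the messages to get $v^t$, and obtains $x^{t+1}$ by projecting $x^t-\frac{R}{C\sqrt{T_1}}v^t$ onto $\{\|x\|\le R\}$.

Draw $\bar x$ uniformly from $x^0,\dots,x^{T_1-1}$.

*Stage 2.* Set $\hat x^0=\bar x$. For $t=0,\dots,T_2-1$:

- Client $i$ sends $\frac1N\sum_j\mathrm{clip}_C(\nabla f_{ij}(\hat x^t))+\mathcal N(0,\varsigma_2^2\mathbb I_d)$.
- The server averages the messages to get $\hat v^t$ and sets $\hat x^{t+1}=\hat x^t-\hat v^t/L$. It ends the stage if $\|\hat x^{t+1}-\bar x\|>C/(2L)$.

Output the evaluated point $\hat x^t$ with the smallest $\|\hat v^t\|$.

Stage 1 finds a point near which clipping causes little bias, and Stage 2 makes the gradient small there. Replacing Search by ordinary clipping gives a variant with $T_1+T_2$ public points, which we call Pub-PriSE. It serves to show that our main lower bound is tight.

## 4 ANALYSIS

**Assumption 1** (Smooth convex losses). *Every $f_{ij}$ is convex and has an $L$-Lipschitz gradient.*

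**Assumption 2** (Bounded variation at the solution). *$F$ has a minimizer $x^*$ with $\|x^*\|\le R$ and $\frac1n\sum_{i,j}\|\nabla f_{ij}(x^*)\|^2\le\sigma^2$.*

Let $\mathcal P$ be the class of problems satisfying both assumptions. Throughout, we consider the small-threshold regime

$$0<s:=\sigma/C\le1,\qquad \Lambda:=LR/C\ge2.$$

### 4.1 Lower Bound of Clipping-based Algorithms

**Theorem 1** (Lower bound of $\mathcal A_C$). *Suppose $ns^2\ge2$. For every algorithm in $\mathcal A_C$, private or not, there is a problem in $\mathcal P$ on which its learning error is at least $\Lambda\sigma^2/(8C)$.*

The proof adapts the quadratic and Huber losses of Huang et al. (2025).

### 4.2 Lower Bound of Private Algorithms with Public Points

**Theorem 2** (Main result). *There is an absolute constant $c_1$ such that the following holds. Suppose $Q\ge2$ and*

$$\delta\le\frac1{8n},\qquad d\ge\Lambda^2\big(\epsilon+\log(16nQ)\big),\qquad ns^2\ge c_1\log^2(16Q).\tag{3}$$

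*For every $(\epsilon,\delta)$-LDP algorithm in $\mathcal A_C$ with $Q$ public points, there is a problem in $\mathcal P$ on which its output $x$ satisfies*

$$\mathbb E\|\nabla F(x)\|\ge\Omega\left(\min\left\{\frac{\Lambda^2\sigma^2}{C\log Q},\ \frac{\Lambda\sigma}{\sqrt{\log Q}}\right\}\right).\tag{4}$$

The bound does not decrease with $M$, $N$ or $\epsilon$, and the required dimension grows only logarithmically with $n$. It therefore holds even when the usual cost of privacy noise is negligible.

The construction has three ingredients.

1. As in Theorem 1, two groups of losses have different centers, and clipping hides which group is steep.
2. The other group would have large gradients at the solution. Near the solution we cover it with an affine piece of small slope in a hidden direction $b$.
3. A third group cancels this slope. Its gradient magnitudes encode $b$, so its losses must be clipped wherever the algorithm looks. Each therefore has a large gradient component in its own random direction.

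A client could reach the unclipped region of a loss in the third group by moving along that direction. A public point cannot, because privacy makes it almost orthogonal to the direction.

### 4.3 Utility-privacy Trade-off of PriSE

**Theorem 3** (Matching upper bounds). *Suppose $0<\epsilon\le\log(1/\delta)$ and $\frac{\sqrt{d\log(1/\delta)}}{\sqrt MN\epsilon}\le\kappa\le1$. Then PriSE and Pub-PriSE are $(\epsilon,\delta)$-LDP on all datasets. On $\mathcal P$, their learning errors are*

$$\mathcal O\Big(\mathcal E+LR\kappa+C\kappa^{2/3}\sqrt{\log(2/\kappa)}\Big),\qquad
\mathcal E=\begin{cases}\Lambda\sigma^2/C&\text{for PriSE},\\ \min\{\Lambda^2\sigma^2/C,\ \Lambda\sigma\}&\text{for Pub-PriSE}.\end{cases}$$

When $N$ is large enough to allow $\kappa=s^4$, both errors are $\mathcal O(\mathcal E)$. PriSE then matches Theorem 1 with $\mathcal O(\Lambda^2s^{-8})$ calls per sample. Pub-PriSE matches Theorem 2, up to the logarithms, with $\mathcal O(s^{-8})$ public points.

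**Comparing assumptions and analytical tools.** The lower bound of Huang et al. (2025) uses two problems with identical clipped gradients everywhere. No such argument can give (4), since it would also apply to PriSE. Our problems are distinguishable, but only at points that a private transcript is unlikely to contain. Hiding pieces of a convex function behind a wall is an idea from parallel lower bounds (Bubeck et al., 2019). The comparison of a sample with an independent copy is standard in tracing arguments (Dwork et al., 2015). The new element is the third group of losses, which combines these ideas while keeping the variation at the solution small.

### 4.4 Lower Bound for Non-convex Losses

The point $0$ always has error at most $LR$. Without convexity, this cannot be improved by more than a constant with subexponentially many queries.

**Theorem 4** (Non-convex losses). *There is an absolute constant $c_2$ such that the following holds for $\Lambda\ge c_2$, $n\ge2$ and $d\ge4\log(16Q)$. Every algorithm in $\mathcal A_C$ that queries at most $Q$ distinct points, public or secret, has learning error $\Omega(LR)$ on some problem with $L$-smooth losses. In this problem, $F$ has a unique minimizer, and Assumption 2 holds with variation zero.*

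## 5 A SEPARATING EXAMPLE

Fix $M$ and let $\Lambda$ be a large integer. Take

$$\sigma=C/\Lambda,\qquad N=\Lambda^6,\qquad d=\Lambda^3,\qquad\epsilon=1,\qquad\delta=1/(8MN).$$

Theorem 3 applies with $\kappa=\Lambda^{-4}$, so PriSE has error $\mathcal O(C/\Lambda)$ with polynomially many calls.

Condition (3) holds for every $2\le Q\le e^{\Lambda/2}$. Hence every LDP algorithm in $\mathcal A_C$ with $Q$ public points has worst-case error $\Omega(C/\log Q)$, and matching PriSE requires $Q=e^{\Omega(\Lambda)}$. This covers every private tuning of PriSMA with per-sample threshold $C$.

Public points alone cause no such loss. Publishing the search points of PriSE gives a non-private algorithm with polynomially many public points and error $\mathcal O(C/\Lambda)$.

## 6 CONCLUSIONS

The optimality of PriSMA among clipping-based algorithms does not extend to variation bounded only at the solution. For smooth convex losses and $\sigma\le C\le LR/2$, the optimal floor grows by a factor $\Lambda$. In high dimension, private algorithms with public points lose a further factor of up to $\Lambda/\log Q$.

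These results concern a fixed small threshold, and the two floors have the same order when $C$ is comparable to $LR$. We do not know whether the logarithms in (4) are necessary, and we do not claim that the vanishing terms in Theorem 3 are optimal.

# Appendices

## A Notations in Appendices

We index all samples by $j\in\{1,\dots,n\}$ and write $\mathbb E_j$ for their average.

For any $L_0>0$, the substitution

$$f(x)=\frac{L_0C^2}{L}\tilde f\Big(\frac{Lx}{L_0C}\Big)$$

reduces the problem to threshold $1$, smoothness $L_0$, radius $\Lambda/L_0$ and variation $s^2$. Learning errors are divided by $C$. We always work in these units, write $\mathrm{clip}=\mathrm{clip}_1$, and take $L_0=1$ unless stated otherwise.

Define

$$\psi(t)=\max_{0\le a\le1}\Big(at-\frac{a^2}2\Big)=\begin{cases}0,&t\le0,\\t^2/2,&0\le t\le1,\\t-1/2,&t\ge1.\end{cases}$$

For a nonempty closed convex set $K$, let $S_K=\frac12\mathrm{dist}(\cdot,K)^2$ and $H_K=\psi(\mathrm{dist}(\cdot,K))$. Both are convex and $1$-smooth, and

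$$\nabla S_K(x)=x-\Pi_Kx,\qquad\nabla H_K(x)=\mathrm{clip}(x-\Pi_Kx).\tag{5}$$

In particular, they have the same clipped gradients.

If $b$ is uniform on $\{\pm m^{-1/2}\}^m$ and $u$ is fixed, Hoeffding's inequality gives

$$\Pr[\langle b,u\rangle>t\|u\|]\le e^{-mt^2/2}\qquad(t>0).\tag{6}$$

## B Proofs for the lower bounds

### B.1 Proof of Theorem 1

Let $z$ be the first coordinate and $K_\pm=\{z=\pm\Lambda\}$. Put $p=\lfloor ns^2/2\rfloor/n$, so that $s^2/4\le p\le s^2/2$. Fix two groups of $pn$ samples, labeled $+$ and $-$.

In problem $\theta\in\{\pm1\}$, group $\theta$ has loss $S_{K_\theta}$, group $-\theta$ has loss $H_{K_{-\theta}}$, and all other losses vanish. At $z=\theta(\Lambda-1)$, the two groups have derivatives $-\theta$ and $\theta$. This gives a minimizer with variation $2p\le s^2$, so both problems lie in $\mathcal P$.

By (5), the oracle does not depend on $\theta$, and neither does the distribution of the output. For every $x$,

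$$\frac12\sum_\theta\|\nabla F_\theta(x)\|\ge\frac p2\sum_\theta(|z-\theta\Lambda|-1)\ge p(\Lambda-1)\ge\frac{\Lambda s^2}8.$$

Taking expectations completes the proof. □

### B.2 Proof of Theorem 2

We use a smoothed maximum.

**Lemma B.1.** *Let $g$ be convex and $\beta$-smooth, let $\ell$ be affine, and suppose $\|\nabla g-\nabla\ell\|\le B$ everywhere. Then $g\vee\ell:=g+\psi(\ell-g)$ is convex and $(\beta+B^2)$-smooth. Its gradient is a convex combination of $\nabla g$ and $\nabla\ell$. It equals $\nabla g$ where $\ell\le g$, and $\nabla\ell$ where $\ell\ge g+1$.*

*Proof.* The function equals $\max_{0\le a\le1}\{(1-a)g+a\ell-a^2/2\}$, so it is convex. Its gradient is $\nabla\ell+(1-a(x))(\nabla g-\nabla\ell)$, where $a=\psi'(\ell-g)$ takes values in $[0,1]$ and is $B$-Lipschitz. The remaining claims follow from this formula. □

If $\Lambda<3072$, Theorem 1 already gives error $\Omega(\Lambda^2s^2)$, which implies (4). Assume $\Lambda\ge3072$. Take $L_0=128$ and $\rho=\Lambda/256\ge12$, so that the radius is $2\rho$.

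**Step 1: Parameters.** Set

$$m=\lceil128\log(16Q)\rceil,\quad V=\frac{s^2\rho^2}{1800m},\quad D=\max\{2,\sqrt{3V}\},\quad w=\frac{6D}\rho,\quad\tau=2w\sqrt m.$$

Then $2\le D\le\rho/6$, so $12/\rho\le w\le1$.

Let $p_0=V/D^2=\min\{V/4,1/3\}$. Choose $c_1$ so that (3) gives $ns^2\ge100m^2$. Then $np_0\ge2m$. Let $p$ be the largest multiple of $2m/n$ not exceeding $p_0$, so that $p_0/2\le p\le p_0$.

**Step 2: The losses.** Write $x=(z,u,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^{d'}$, where $d'=d-1-m$. We identify a vector in one block with its embedding in $\mathbb R^d$. Draw independently and uniformly

$$\theta\in\{\pm1\},\qquad b\in\{\pm m^{-1/2}\}^m,\qquad\nu_1,\dots,\nu_n\in\{\pm d'^{-1/2}\}^{d'}.$$

Define

$$K_\pm=\{x:z=\pm D,\ \|u\|\le\rho\},\qquad K_0=\{x:\|(u,y)\|\le\rho\},$$

$$\ell(x)=w\big(\langle b,u\rangle-\rho/2\big),\qquad q_j(x)=2\langle\nu_j,y\rangle+H_{K_0}(x).$$

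Fix three groups of $pn$ samples, labeled $+$, $-$ and $0$. Split group $0$ evenly into $2m$ types $(k,a)\in\{1,\dots,m\}\times\{\pm1\}$. These assignments do not depend on the random draws. The losses are

$$f_j=\begin{cases}S_{K_\theta}&\text{in group }\theta,\\ H_{K_{-\theta}}\vee\ell&\text{in group }-\theta,\\ \lambda\tau a\,u_k+\big((\lambda q_j)\vee\ell\big)&\text{in group }0,\text{ type }(k,a),\end{cases}$$

where $\lambda=2-a\,\mathrm{sign}(b_k)\in\{1,3\}$. All other losses vanish. By Lemma B.1 with $\beta\le3$ and $B\le10$, every loss is convex and $128$-smooth.

**Step 3: The solution.** Let $x^*=(\theta D,\rho b,0)$, so that $\|x^*\|\le2\rho$. We have

$$x^*\in K_\theta,\qquad\ell(x^*)=3D,\qquad H_{K_{-\theta}}(x^*)=2D-\tfrac12,\qquad q_j(x^*)=0.$$

By Lemma B.1, the gradients at $x^*$ in groups $\theta$, $-\theta$ and $0$ are $0$, $wb$ and $\lambda\tau ae_k+wb$, respectively. Here $e_k$ is the $k$-th unit vector of the $u$-block. Moreover,

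$$\frac1{2m}\sum_{k,a}\big(2-a\,\mathrm{sign}(b_k)\big)\tau ae_k=-\frac\tau{\sqrt m}b=-2wb.$$

Thus $\nabla F(x^*)=0$. The variation at $x^*$ is at most

$$p\big(w^2+(3\tau+w)^2\big)\le50pmw^2=\frac{1800m\,pD^2}{\rho^2}\le s^2.$$

Every realization therefore belongs to $\mathcal P$.

Group $0$ does not depend on $z$, and the $z$-derivative in group $-\theta$ lies in $[-1,1]$. Consequently,

$$\|\nabla F(x)\|\ge p(|z-\theta D|-1)\ge pD/2\qquad\text{whenever }\theta z\le0.\tag{7}$$

**Step 4: Generic points reveal nothing about $(\theta,b)$.** Call $x$ *generic* if

$$\text{(G1)}\ \ \langle b,u\rangle\le\frac{\|u\|}8,\qquad\qquad\text{(G2)}\ \ \langle\nu_j,y\rangle\ge-\frac w{48}\|y\|\ \text{ for all }j\text{ in group }0.$$

For every $r\ge0$,

$$w(r/4-\rho/2)\le\psi(r-\rho).\tag{8}$$

Indeed, the left side is nonpositive for $r\le2\rho$. For $r>2\rho$, the right side is $r-\rho-\frac12\ge r/4$, and $w\le1$.

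Let $x$ be generic. Applying (8) with $r=\|u\|$ gives $\ell(x)\le\psi(\|u\|-\rho)\le H_{K_{-\theta}}(x)$. Applying it with $r=\|(u,y)\|$ gives

$$\lambda q_j(x)\ge-\frac{wr}8+\psi(r-\rho)\ge w\Big(\frac r8-\frac\rho2\Big)\ge\ell(x).$$

So the affine piece is inactive in every loss. In particular, the gradient in group $0$ is $\lambda(\tau ae_k+\nabla q_j(x))$. The $y$-block of $\nabla q_j(x)$ has norm at least $2-1=1$, so clipping removes the factor $\lambda$. The oracle's answers at a generic point are therefore

$$\mathrm{clip}(x-\Pi_{K_\pm}x)\ \text{ in group }\pm,\qquad\mathrm{clip}(\tau ae_k+\nabla q_j(x))\ \text{ in group }0,\tag{9}$$

and zero for the other samples. These expressions involve neither $\theta$ nor $b$.

**Step 5: Public points are generic.** Define the *ideal run* by answering every call according to (9), with the same internal randomness as the real run. Abort it if it attempts to use more than $Q$ distinct points. If it aborts or never halts, define its output to be $0$.

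The ideal run is independent of $(\theta,b)$. By (6), the probability that one of its query points violates (G1) is at most $Qe^{-m/128}\le1/16$.

Now consider the real run, and fix $j$ in group $0$. Replacing $\nu_j$ by an independent copy changes one sample. The public list on the modified dataset is independent of the original $\nu_j$. Apply Definition 1 conditionally on all the draws, average, and use (6). This gives

$$\Pr\Big[\text{some public point has }\langle\nu_j,y\rangle<-\tfrac w{48}\|y\|\Big]\le e^\epsilon Q\,e^{-d'/(32\rho^2)}+\delta,$$

where we used $w/48\ge1/(4\rho)$. Condition (3) implies $d'\ge32\rho^2(\epsilon+\log(16nQ))$. A union bound over $j$ shows that the real run violates (G2) with probability at most $1/16+1/8$.

With probability at least $3/4$, neither failure occurs. On this event, induction on the calls shows that the two runs query the same generic points and receive the same answers. They then have the same output.

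**Step 6: Conclusion.** The ideal output satisfies $\theta z\le0$ with probability at least $1/2$. The real output thus does so with probability at least $1/4$. By (7), the error averaged over the random problem is at least

$$\frac{pD}8\ge\frac{p_0D}{16}=\frac1{16}\min\Big\{\frac V2,\sqrt{\frac V3}\Big\}.$$

Some fixed realization has at least this error. Since $V=\Theta(\Lambda^2s^2/\log Q)$, we obtain (4). □

### B.3 Proof of Theorem 4

Write $x=(z,u)\in\mathbb R\times\mathbb R^{d-1}$, and draw $\theta$ and $b$ as above with $m=d-1$. For $\rho\ge1$, put

$$x^*=(\theta\rho,\rho b),\qquad t=z-\theta\rho,\qquad\chi(x)=\max\{0,\,1-4\|x-x^*\|^2/\rho^2\}^2,$$

$$f_\pm(x)=\frac{t^2}2-\chi(x)\pm(1-\chi(x))\Big(t+\frac{t|t|}2\Big).$$

The gradient of $\chi$ has norm $\mathcal O(1/\rho)$ and is $\mathcal O(1/\rho^2)$-Lipschitz. On the support of $\chi$, the function $t+t|t|/2$ is $\mathcal O(\rho^2)$, and its derivative is $\mathcal O(\rho)$ and $1$-Lipschitz. By the product rule, $f_\pm$ is $L_0$-smooth for an absolute constant $L_0$. Take $c_2=2L_0$ and $\rho=\Lambda/(2L_0)$.

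Use $\lfloor n/2\rfloor$ copies of each loss, and let any remaining loss vanish. Then $F=p(t^2/2-\chi)$ with $p\ge2/3$. Its unique minimizer is $x^*$. We have $\|x^*\|\le2\rho$, and every per-sample gradient vanishes at $x^*$.

Outside the ball $U=\{\|x-x^*\|<\rho/2\}$, we have $\nabla f_\pm=(t\pm(1+|t|),0)$, which clips to $(\pm1,0)$. Consider the ideal run that always receives these answers, with the same abort convention as before. It is independent of $(\theta,b)$.

Every point of $U$ satisfies

$$\langle b,u\rangle>\frac{\|u\|^2+3\rho^2/4}{2\rho}\ge\frac{\sqrt3}2\|u\|.$$

By (6), the probability that an ideal query or the ideal output lies in $U$ is at most $(Q+1)e^{-3(d-1)/8}\le1/4$. Hence, with probability at least $1/4$, the two runs agree and the output lies outside $U$ with $\theta z\le0$. At such a point, $\|\nabla F\|=p|t|\ge2\rho/3$. The error is therefore $\Omega(\Lambda)$, which is $\Omega(LR)$ in the original units. □

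## C Auxiliary lemmas

Assumptions 1 and 2 hold in this appendix, with $L=C=1$ and $R=\Lambda$. Write $g_j=\nabla f_j$ and $g_j^*=g_j(x^*)$, so that $\mathbb E_jg_j^*=0$. Co-coercivity (Nesterov, 2004, Theorem 2.1.5) states that

$$B_j(x):=\langle g_j(x)-g_j^*,\,x-x^*\rangle\ge\|g_j(x)-g_j^*\|^2.\tag{10}$$

Let $J=\{j:\|g_j^*\|\le1/8\}$. Assumption 2 gives

$$\mathbb E_j\mathbf 1_{j\notin J}\le64s^2,\qquad\mathbb E_j\mathbf 1_{j\notin J}\|g_j^*\|\le8s^2.\tag{11}$$

Define the potential

$$\Phi(x)=\mathbb E_j\mathbf 1_{j\in J}\Phi_j(x),\qquad\Phi_j(x)=\begin{cases}B_j(x),&\|g_j(x)\|<1,\\ \|g_j(x)\|,&\|g_j(x)\|\ge1.\end{cases}$$

**Lemma C.1.** *If $j\in J$, $\|x\|\le\Lambda$ and $\|g_j(x)\|\ge1$, then $h=\mathrm{Search}(f_j,x)$ satisfies*

$$\langle h-g_j^*,\,x-x^*\rangle\ge\|g_j(x)\|/16.$$

*Proof.* Consider the $2$-smooth function

$$P(y)=f_j(y)+\max_{\|a\|\le3/8}\Big\{\langle a,y-x\rangle-\frac{\|a\|^2}2\Big\}.$$

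In the notation of Search, $\nabla P(y)=(h+r)+th$, where $t=\max\{0,\|g_j(y)\|-1\}$. If $t>0$, then $\|h\|=1$ and $\langle h,h+r\rangle\ge5/8$. Thus $\langle\nabla P(y),h+r\rangle\ge\|h+r\|^2$ in all cases. Each update therefore decreases $P$ by at least $\|h+r\|^2/4\ge1/256$.

Choosing $a=-g_j^*$ and using convexity and smoothness, we get for every $y$

$$P(y)\ge f_j(x^*)+\langle g_j^*,x-x^*\rangle-\tfrac1{128}\ge P(x)-2\Lambda^2-\tfrac1{128}.$$

So there are at most $512\Lambda^2+2$ updates, and Search returns in step 2.

At that time $\|h\|\le1/2$, so $h=g_j(y)$. Smoothness gives $\|x-y\|\ge\|g_j(x)\|-\frac12\ge\frac12\|g_j(x)\|>\frac38$. Hence $r=\frac38\frac{y-x}{\|y-x\|}$, and

$$\langle h-g_j^*,x-y\rangle\ge\Big(\frac38-\frac18-\frac18\Big)\|x-y\|\ge\frac{\|g_j(x)\|}{16}.$$

Adding $\langle h-g_j^*,y-x^*\rangle=B_j(y)\ge0$ proves the claim. □

Let $G_j(x)$ denote $\mathrm{Search}(f_j,x)$ for PriSE and $\mathrm{clip}(g_j(x))$ for Pub-PriSE. In both cases $\|G_j(x)\|\le1$. Put $G=\mathbb E_jG_j$. In the present units, $\mathcal E=\Lambda s^2$ for PriSE and $\mathcal E=\min\{\Lambda^2s^2,\Lambda s\}\ge\Lambda s^2$ for Pub-PriSE.

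**Lemma C.2.** *If $\|x\|\le\Lambda$, then $\langle G(x),x-x^*\rangle\ge\Phi(x)/16-148\,\mathcal E$.*

*Proof.* The left side equals $\mathbb E_j\langle G_j(x)-g_j^*,x-x^*\rangle$. By (11) and $\|x-x^*\|\le2\Lambda$, the samples outside $J$ contribute at least $-144\Lambda s^2$. A sample in $J$ with $\|g_j(x)\|<1$ has term exactly $\Phi_j(x)\ge0$. For PriSE, Lemma C.1 handles the remaining samples.

For Pub-PriSE, let $j\in J$ satisfy $\|g_j(x)\|\ge1$, and put $a=1/\|g_j(x)\|$. By (10), its term is

$$aB_j(x)-(1-a)\langle g_j^*,x-x^*\rangle\ge\tfrac{49}{64}\Phi_j(x)-2\Lambda\|g_j^*\|.$$

The fraction of such samples is at most $\min\{1,\Phi(x)\}$. By the Cauchy–Schwarz inequality,

$$\langle G(x),x-x^*\rangle\ge\tfrac12\Phi(x)-144\Lambda s^2-2\Lambda s\min\{1,\sqrt{\Phi(x)}\}.$$

Finally, $2\Lambda s\min\{1,\sqrt\Phi\}\le\Phi/4+4\min\{\Lambda^2s^2,\Lambda s\}$. □

**Lemma C.3.** *Let $\|\bar x\|\le\Lambda$ and $A=168(\Phi(\bar x)+\Lambda s^2)$. Then:*

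(i) *$\|\nabla F(x)-\mathbb E_j\mathrm{clip}(g_j(x))\|\le A$ whenever $\|x-\bar x\|\le1/2$.*

(ii) *$F(\bar x)-F(x)\le A(1+\|x-\bar x\|)$ for all $x$.*

*Proof.* Let $I=\{j\in J:\|g_j(\bar x)\|\le1/2\}$ and $W_j=1+\|g_j(\bar x)\|+\|g_j^*\|$.

For $j\in J\setminus I$, we have $W_j\le17\Phi_j(\bar x)$. This is immediate if $\|g_j(\bar x)\|\ge1$. Otherwise $W_j\le17/8$, while (10) gives $\Phi_j(\bar x)\ge9/64$.

For $j\notin J$, smoothness gives $W_j\le1+2\Lambda+2\|g_j^*\|$. Combining these bounds with (11) and $\Lambda\ge2$,

$$\mathbb E_j\mathbf 1_{j\notin I}W_j\le17\Phi(\bar x)+(80+128\Lambda)s^2\le A.\tag{12}$$

For (i), clipping does not change the gradients of samples in $I$ at $x$. For every other sample, the clipping error is at most $\|g_j(x)\|\le W_j$. Now use (12).

For (ii), convexity at $\bar x$ and at $x^*$ gives, for $j\in I$,

$$f_j(\bar x)-f_j(x)\le\langle g_j(\bar x),\bar x-x^*\rangle+\langle g_j^*,x^*-x\rangle=\Phi_j(\bar x)+\langle g_j^*,\bar x-x\rangle.$$

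For $j\notin I$, convexity gives $f_j(\bar x)-f_j(x)\le\|g_j(\bar x)\|\|x-\bar x\|$. Average these inequalities, and use $\mathbb E_j\mathbf 1_{j\in I}g_j^*=-\mathbb E_j\mathbf 1_{j\notin I}g_j^*$ together with (12). □

## D Proof for PriSE (Theorem 3)

**Privacy.** Given the preceding transcript, each sample contributes a vector of norm at most $1$ that depends on no other sample. Every message thus has sensitivity at most $2/N$, and changing one sample directly affects only one client.

By Fact 1, the whole transcript is $(\alpha,\frac{\alpha\epsilon^2}{6\log(1/\delta)})$-RDP. Take $\alpha=1+2\log(1/\delta)/\epsilon\le3\log(1/\delta)/\epsilon$. The second parameter is then at most $\epsilon/2$, and Fact 1 yields $(\epsilon,\delta)$-LDP.

**Stage 1.** Given the past, $v^t$ has mean $G(x^t)$ and second moment at most $1+d\varsigma_1^2/M\le1+24T_1\kappa^2\le49$. With $\eta=\Lambda/\sqrt{T_1}$, nonexpansiveness of the projection gives

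$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-2\eta\langle v^t,x^t-x^*\rangle+\eta^2\|v^t\|^2.$$

Summing and taking expectations, we get $\mathbb E\langle G(\bar x),\bar x-x^*\rangle\le25\Lambda\kappa$. By Lemma C.2, the quantity $A$ of Lemma C.3 satisfies

$$\mathbb EA=\mathcal O(\mathcal E+\Lambda\kappa).\tag{13}$$

**Stage 2.** Draw all $T_2$ averaged noise vectors in advance, and let $\zeta$ be the largest of their norms. Gaussian concentration gives

$$\mathbb E\zeta\le\frac{\varsigma_2}{\sqrt M}\big(\sqrt d+\sqrt{2\log T_2}\big)=\mathcal O\big(\kappa^{2/3}\sqrt{\log(2/\kappa)}\big).\tag{14}$$

Put $\beta=A+\zeta$, and let $a=\min_t\|\hat v^t\|$ over the executed rounds. Every evaluated point is within $1/2$ of $\bar x$. Lemma C.3(i) therefore gives $\|\hat v^t-\nabla F(\hat x^t)\|\le\beta$, so the output has gradient norm at most $a+\beta$.

Suppose $a>4\beta$. By smoothness, each executed step satisfies

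$$F(\hat x^{t+1})\le F(\hat x^t)-\tfrac12\|\hat v^t\|^2+\beta\|\hat v^t\|\le F(\hat x^t)-\tfrac a4\|\hat v^t\|.$$

Let $S=\sum_t\|\hat v^t\|$ be the path length. Lemma C.3(ii) gives $aS/4\le A(1+S)$. There are two cases.

- If the path leaves the ball of radius $1/2$ around $\bar x$, then $S>1/2$ and $a\le12A$.
- Otherwise $S\ge aT_2$, and $a\le4A+\frac{4A}{aT_2}\le4A+\frac1{T_2}$.

Whether or not $a>4\beta$, we conclude that $a\le12\beta+1/T_2$. The output thus has gradient norm at most $13(A+\zeta)+\kappa^{2/3}$. Taking expectations, applying (13) and (14), and restoring the original units completes the proof. □
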